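\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{Equilibrium sex allocation sets the threshold for strong altruism among hermaphrodites in Hamilton's random groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong altruism cannot spread in Hamilton's model of temporary random groups when reproduction is asexual, but Fontanari and Santos found that it can under one particular rule for choosing two parents. We determine which mating systems have this effect, and how large it is, among all systems of hermaphrodites in which paternity depends on relative male effort within the group and the fate of an individual's eggs does not depend on her own male effort. When sex allocation is at an evolutionary equilibrium, the invasion threshold depends on the mating system through a single number $\beta$. For outcrossers $\beta=1-2\bar s$, where $\bar s$ is the mean fraction of resources spent on male function. Some strong altruist can invade groups of size $n$ if and only if the amplification factor of the public goods exceeds $(n-1)/\beta$. This is Hamilton's rule with the female bias in the place of relatedness. It requires neither weak selection nor a smooth mating rule, and it follows from an identity that holds for every symmetric game with positive payoffs. For smooth outcrossing systems and traits of narrow range around a monomorphic equilibrium, the same threshold decides the fixation of alleles that always increase altruism, with arbitrary dominance, epistasis and linkage. We also obtain the weak-selection form of the rule for finitely many groups with limited dispersal.
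\end{abstract}

\end{frontmatter}

\section{Introduction}

Hamilton analyzed two problems in populations that break up into small random groups every generation. In 1967 he showed that competition for mates within such groups favors a female-biased sex ratio \cite{Hamilton_1967}. In 1975 he showed that such groups do not favor strong altruism, a costly act whose benefits go entirely to the other members \cite{Hamilton_1975}. The first result grew into the theory of local mate competition, which Charnov extended to hermaphrodites \cite{Charnov_1980}. The second, together with Wilson's trait group model \cite{Wilson_1975,Charlesworth_1979}, supports the view that strong altruism needs positive assortment, such as arises when groups last for several generations \cite{Fletcher_2004}.

Fontanari and Santos \cite{Fontanari_2024} discovered that the second result depends on the mode of reproduction. They let each offspring have two different parents, drawn in succession from a group of size $n$ with probabilities proportional to their payoffs. Altruism of small cost then invades when the amplification factor $r$ of the public goods exceeds $(n-1)(2n-3)$. Hence the phenotypic gambit \cite{Grafen_1984}, if taken to include the neglect of how organisms mate, can give the wrong answer. Their analysis leaves three questions. Is the effect a consequence of having two parents, or of the particular sampling rule? Must $r$ be as large as $2n^2$? Does the effect survive diploidy and quantitative inheritance?

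Our starting point is a coincidence. In Charnov's model, a hermaphrodite with $n-1$ mates should spend the fraction $s^*=(n-2)/(2n-3)$ of her resources on sperm. The threshold of Fontanari and Santos is therefore
\begin{equation}\label{intro}
r^*=\frac{n-1}{1-2s^*}.
\end{equation}
We prove that this relation is general. It holds for every outcrossing system that satisfies the three assumptions of Section \ref{sec:mod}, provided that sex allocation is free to evolve and is at equilibrium, and it has a simple extension to a fixed rate of uniparental reproduction. Below $r^*$, no altruist of any cost can invade, however she allocates her resources. Above $r^*$, altruists with a suitable allocation invade for an explicit range of costs.

This settles the first two questions within that class of systems. Two parents are not enough, and what matters is a female bias. Among biparental systems, $r^*$ takes every value in $(n-1,\infty]$, and in raffles where fertilizing power grows as a fixed sublinear power of effort it is only linear in $n$. We answer the third question affirmatively for traits of narrow range in smooth outcrossing systems.

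A connection between sex ratios and cooperation has long been recognized. A female bias can itself be viewed as a group-beneficial trait \cite{Colwell_1981,Wilson_1981}, an interpretation disputed in \cite{Nunney_1985}. Frank expressed the bias through relatedness within the group and identified male allocation with a tragedy of the commons \cite{Frank_1986,Frank_2009}, and Myllymaa and Lehtonen studied sex allocation through kin selection among gametes \cite{Myllymaa_2023}. These works use social evolution theory to explain sex allocation. We go in the opposite direction, and use the equilibrium allocation to determine selection on other social traits of unrelated individuals. To our knowledge this relation has not been stated before. The male gain curves that we use to derive it are classical \cite{Charnov_1976}.

Section \ref{sec:mod} adds sex allocation and a general mating system to Hamilton's model. Section \ref{sec:det} treats infinitely many groups: we derive the rule, apply it to the different modes of reproduction, and prove two fixation theorems. Section \ref{sec:fin} treats finitely many groups with limited dispersal, and Section \ref{sec:disc} discusses the meaning and the limits of the results. Separate sexes are considered in \ref{app:A}.

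\section{Model}\label{sec:mod}

In each generation, hermaphrodites are drawn independently from an offspring pool to form groups of size $n\ge2$. The members of a group play a symmetric game with positive payoffs $f_1,\dots,f_n$. Our main example is the others-only prisoner's dilemma. Individual $i$ contributes $x_i\in[0,1)$, and her contribution is multiplied by $r>1$ and shared among her companions, so that
\begin{equation}\label{pd}
f_i=1-x_i+b\sum_{j\ne i}x_j,\qquad b=\frac{r}{n-1}.
\end{equation}
The defectors and cooperators of \cite{Hamilton_1975,Fontanari_2024} have $x=0$ and $x=c$.

The payoff is a budget for reproduction. An individual with sex allocation $s_i\in[0,1]$ produces $(1-s_i)f_i$ eggs and makes the male effort $m_i=s_if_i$. A \emph{mating system} is a family of measurable functions $P_{ji}(m)\ge0$ of $m=(m_1,\dots,m_n)$, with $\sum_iP_{ji}\le1$. Here $P_{ji}$ is the probability that an egg of $j$ becomes an offspring fathered by $i$, and $P_{jj}$ accounts for selfing or cloning. We make three assumptions.
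\begin{enumerate}[label=(\alph*)]
\item The functions $P_{ji}$ are invariant under a relabeling of the group members.
\item Only relative efforts matter: $P_{ji}(\lambda m)=P_{ji}(m)$ for $\lambda>0$.
\item The fate of an individual's eggs does not depend on her own male effort: $P_{jj}=a_0$ is constant, and $\sum_{i\ne j}P_{ji}(m)$ does not depend on $m_j$.
\end{enumerate}
The system is \emph{biparental} if $a_0=0$. We do not assume that $P$ is continuous or monotone, or that all eggs are fertilized. Random encounters, sperm precedence and mate choice based on relative effort can all be averaged into $P$.

The offspring join the pool. The expected number of copies left by a gene of individual $i$ is
\begin{equation}\label{W}
W_i=\frac12\Big[(1-s_i)f_i\sum_lP_{il}(m)+\sum_j(1-s_j)f_jP_{ji}(m)\Big].
\end{equation}
Hamilton's asexual model has $a_0=1$. The biparental model of \cite{Fontanari_2024} has $a_0=0$ and
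\begin{equation}\label{fair}
P_{ji}(m)=\frac{m_i}{\sum_{l\ne j}m_l},\qquad i\ne j,
\end{equation}
with a common fixed allocation $s\in(0,1)$. Indeed, the mother is then chosen in proportion to payoff, and the father in proportion to payoff among the remaining members.

Consider residents that all use the strategy $x_0$ and earn $f_0$. Their allocations have a distribution $\mu$ with mean $\bar s$, and the mean $\bar W$ of (\ref{W}) is assumed positive. The \emph{invasion fitness} $w(x,s)$ is the expectation of $W_1/\bar W$ for an individual with strategy $x$ and allocation $s$ whose companions are residents. A rare allele whose carriers have this phenotype is multiplied by $w(x,s)$ per generation, in haploids and in diploids. If the phenotype varies among carriers, the factor is an average of values of $w$. We say that $(x,s)$ \emph{invades} if $w(x,s)>1$.

We call $\mu$ an \emph{allocation equilibrium} if $w(x_0,s)\le1$ for all $s\in[0,1]$. By (b), this is a property of the mating system alone, and depends neither on the game nor on $x_0$. An equilibrium may be polymorphic. If there are several, our results apply to each of them.

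\section{Deterministic limit}\label{sec:det}

Let $a_1=\E\sum_{i\ne1}P_{1i}$ be the probability that an egg of an individual with resident companions is outcrossed. The fraction of resident offspring with a single parent is $\sigma=a_0/(a_0+a_1)$. We define the \emph{female bias} as
\begin{equation}\label{beta}
\beta=\frac{1-\sigma-2\bar s}{1+\sigma}.
\end{equation}
For outcrossers $\beta=1-2\bar s$. In general, $\beta$ measures how far $\bar s$ falls below $(1-\sigma)/2$, the allocation expected when male success is linear in effort \cite{Charlesworth_1981}.

Suppose that a lone mutant with strategy $x$ earns $f$. By the symmetry of the game, all her companions earn the same amount $\tilde f$. If her allocation is $s$, the efforts in her group are
\begin{equation}
(sf,s_2\tilde f,\dots,s_n\tilde f)=\tilde f\,(u,s_2,\dots,s_n),\qquad u=sf/\tilde f .
\end{equation}
By (b), she competes for paternity exactly as a resident with effort $uf_0$ would. The expected number of offspring that she sires on her companions is $\tilde f\,\Gamma(u)$, where
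\begin{equation}
\Gamma(u)=\E\sum_{j\ne1}(1-s_j)P_{j1}(u,s_2,\dots,s_n)
\end{equation}
and $s_2,\dots,s_n$ are independent with distribution $\mu$. She also produces $f-u\tilde f$ eggs. By (b) and (c), each of them contributes $V=a_0+a_1/2$ to the expectation of (\ref{W}). Therefore
\begin{equation}\label{EW}
\E W_1=V\big[f+R(u)\tilde f\,\big],\qquad R(u)=\frac{\Gamma(u)}{2V}-u .
\end{equation}
The function $R$ is the net return on male effort, measured in eggs. The mean fitness of the residents is their mean number of offspring as mothers,
\begin{equation}
\bar W=(a_0+a_1)(1-\bar s)f_0=V(1+\beta)f_0,
\end{equation}
where we used $V=(a_0+a_1)(1+\sigma)/2$ and $1+\beta=2(1-\bar s)/(1+\sigma)$. We arrive at
\begin{equation}\label{id}
w(x,s)=\frac{f+R(sf/\tilde f)\,\tilde f}{(1+\beta)f_0},\qquad \int R\,d\mu=\beta .
\end{equation}
The second equation follows from the first, because $w(x_0,s)$ averages to one over $\mu$. Both hold whether or not $\mu$ is an equilibrium.

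Setting $f=\tilde f=f_0$ in (\ref{id}) shows that $\mu$ is an allocation equilibrium exactly when $R\le\beta$ on $[0,1]$. We call the equilibrium \emph{unconstrained} if $R\le\beta$ on $[0,\infty)$, so that a male effort exceeding the whole budget would not be more profitable either.

\begin{theorem}\label{th:main}
Let the mating system satisfy (a)--(c) and let $\mu$ be an allocation equilibrium. Then $0\le\beta\le1$. For a mutant strategy $x$ in any symmetric game with positive payoffs, put
\begin{equation}\label{U}
U(x)=\frac{f+\beta\tilde f}{(1+\beta)f_0}.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $f\le\tilde f$, or if $\mu$ is unconstrained, then $w(x,s)\le U(x)$ for every $s\in[0,1]$.
\item If $f\ge\bar s\tilde f$, and in particular if $f\ge\tilde f/2$, then $w(x,s)=U(x)$ for some $s\in[0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\beta\ge R(0)\ge0$, which also gives $\bar s\le1/2$. The bound $\beta\le1$ is clear from (\ref{beta}). Under either hypothesis of (i), $R(sf/\tilde f)\le\beta$, and (\ref{id}) gives the claim. Since $R\le\beta$ on $[0,1]$ and $\int R\,d\mu=\beta$, we have $R=\beta$ almost everywhere with respect to $\mu$. As $\mu([0,\bar s])>0$, there is $u\le\bar s$ with $R(u)=\beta$. Under the hypothesis of (ii), the allocation $s=u\tilde f/f$ lies in $[0,1]$, and for this allocation $w=U$.
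\end{proof}

For the game (\ref{pd}) we have $f_0=1+(r-1)x_0$. With $z=(x-x_0)/f_0$, the payoffs are $f=f_0(1-z)$ and $\tilde f=f_0(1+bz)$, so that
\begin{equation}\label{Upd}
U(x)=1+z\,\frac{b\beta-1}{1+\beta}.
\end{equation}
The inequality $f\le\tilde f$ means $z\ge0$, and $f\ge\bar s\tilde f$ means $z\le(1-\bar s)/(1+b\bar s)$. Theorem \ref{th:main} therefore gives the exact threshold.

\begin{corollary}\label{cor:pd}
Under the assumptions of Theorem \ref{th:main}, consider the game (\ref{pd}) with any resident contribution $x_0\in[0,1)$, and let
\begin{equation}\label{rstar}
r^*=\frac{n-1}{\beta},
\end{equation}
with $r^*=\infty$ if $\beta=0$. If $r\le r^*$, no mutant with $x>x_0$ invades, whatever her allocation. If $r<r^*$, every $x<x_0$ invades with a suitable allocation. If $r>r^*$, every $x$ with $0<z\le(1-\bar s)/(1+b\bar s)$ invades with a suitable allocation.
\end{corollary}

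Thus below $r^*$ defection is the only common contribution that resists invasion, and above $r^*$ every common contribution can be invaded by a larger one. For general games, the two parts of Theorem \ref{th:main} combine into a correction to the phenotypic gambit.

\begin{corollary}\label{cor:nash}
Under the assumptions of Theorem \ref{th:main}, let $\mu$ be unconstrained and suppose that $f\ge\bar s\tilde f$ for every mutant strategy. Then the residents resist all mutants $(x,s)$ if and only if $x_0$ is a symmetric Nash equilibrium of the game with payoffs
\begin{equation}
f_i+\frac{\beta}{n-1}\sum_{j\ne i}f_j .
\end{equation}
\end{corollary}

\subsection{Asexual reproduction and self-mating}\label{sec:self}

If $a_0=1$, male effort is wasted and the equilibrium is $s=0$. Then $\sigma=1$ and $\beta=0$, and Corollary \ref{cor:pd} reduces to Hamilton's conclusion that strong altruists cannot invade.

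The self-mating mode of \cite{Fontanari_2024} has $P_{ji}=m_i/\sum_lm_l$ for all $i$ and $j$. It violates (c), and it shows that this assumption cannot simply be dropped from Theorem \ref{th:main}(i). Its equilibrium is Hamilton's ratio $s^*=(n-1)/2n$ \cite{Hamilton_1967}, and $\sigma=1/n$, so that (\ref{beta}) gives $\beta=0$. This agrees with the failure of altruism found in \cite{Fontanari_2024} for a fixed allocation. However, a purely male cooperator among defectors has
\begin{equation}
w(c,1)=\frac{(n-1)(1+bc)(1-c)}{2\,[\,1-c+(n-1)s^*(1+bc)\,]}\;\longrightarrow\;\frac{n(1-c)}{n-1}\qquad(r\to\infty).
\end{equation}
So if allocation can vary, strong altruism invades even in this mode when $c<1/n$ and $r$ is large.

\subsection{Biparental reproduction}\label{sec:bip}

From now on $n\ge3$, and $k=n-1$ is the number of potential fathers of a clutch. We first check that equilibria exist without any concavity assumption. The only difficulty is that paternity is discontinuous where all efforts vanish.

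\begin{proposition}\label{prop:ex}
Consider a biparental system satisfying (a) and (b) in which the paternity shares of a clutch depend only on the efforts of its $k$ potential fathers. Suppose that zero effort earns a zero share, and that the shares are continuous and sum to one wherever these efforts are not all zero. Then an allocation equilibrium exists.
\end{proposition}

\begin{proof}
Take $f_0=1$. Let $Q_\nu(u)$ be the expected share of effort $u$ against $k-1$ rivals drawn from $\nu$, and let $\bar s$ denote the mean of $\nu$. If $\nu$ has no atom at zero, all eggs are fertilized, and the condition $w(x_0,u)\le1$ reads
\begin{equation}\label{ex}
1-u+k(1-\bar s)Q_\nu(u)\le2(1-\bar s).
\end{equation}
For allocations restricted to $[\epsilon,1]$, the left side is jointly continuous in $u$ and $\nu$. Glicksberg's fixed point theorem \cite{Glicksberg_1952}, applied to the best-reply correspondence, gives a distribution $\nu_\epsilon$ that is concentrated on its own best replies. It satisfies (\ref{ex}) on $[\epsilon,1]$.

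Let $\mu$ be a weak limit point of $\nu_\epsilon$ as $\epsilon\to0$. For fixed $u>0$ the share is continuous in the rivals' efforts, so $\mu$ satisfies (\ref{ex}) on $(0,1]$. Put $p=\mu(\{0\})$. Since $Q_\mu(u)\ge p^{k-1}$ for $u>0$, letting $u\to0$ gives
\begin{equation}\label{ex0}
1+k(1-\bar s)p^{k-1}\le2(1-\bar s),
\end{equation}
and in particular $\bar s<1$. By symmetry, $k\int Q_\mu\,d\mu=1-p^k$. Integrating (\ref{ex}) over $(0,1]$ with respect to $\mu$ and adding $p$ times (\ref{ex0}), we obtain
\[
(1-\bar s)\big[2+(k-1)p^k\big]\le2(1-\bar s).
\]
Hence $p=0$. Then (\ref{ex0}) is (\ref{ex}) at $u=0$, and $\mu$ is an equilibrium.
\end{proof}

To see how much the threshold can vary, consider the \emph{raffles}
\begin{equation}\label{raffle}
P_{ji}(m)=\E\,\frac{\xi_im_i^\alpha}{\sum_{l\ne j}\xi_lm_l^\alpha},\qquad i\ne j,
\end{equation}
with $a_0=0$, $\alpha>0$ and the convention $0/0=0$. The $k$ random weights $\xi_l\ge0$ are exchangeable and sum to one. They describe chance skews in paternity, whose effect on sex allocation is well studied \cite{Greeff_2001,Scharer_2013}. The exponent $\alpha$ is that of Tullock's contest \cite{Tullock_1980}. We assume that $\rho=\E\sum_l\xi_l^2$, the probability that two eggs of a clutch have the same father when efforts are equal, is less than one.

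An individual whose effort is $v$ times that of each rival obtains a total share of the $k$ available clutches equal to
\begin{equation}
\phi(v)=k\,\E\,\frac{\xi_1v^\alpha}{\xi_1v^\alpha+1-\xi_1},\qquad \phi(1)=1,\qquad e\equiv\phi'(1)=\alpha(1-\rho).
\end{equation}
The inequality $\phi(v)\le1+e(v-1)$ holds for all $v\ge0$ in two cases. If $\alpha\le1$, it follows from concavity. If the weights are equal and $\alpha\le k/(k-1)$, then $e=\alpha(k-1)/k\le1$, and the inequality of arithmetic and geometric means gives
\[
\phi(v)=\frac{kv^\alpha}{v^\alpha+k-1}\le v^{e}\le1+e(v-1).
\]
In both cases, residents with the allocation $s^*=e/(1+e)$ have
\[
R(u)=(1-s^*)\phi(u/s^*)-u\le(1-s^*)(1-e)=1-2s^*
\]
for all $u\ge0$. So $s^*$ is an unconstrained equilibrium, and
\begin{equation}\label{rraffle}
\beta=\frac{1-e}{1+e},\qquad r^*=(n-1)\,\frac{1+\alpha(1-\rho)}{1-\alpha(1-\rho)} .
\end{equation}

The system (\ref{fair}) has $\alpha=1$ and $\rho=1/(n-1)$. This gives Charnov's allocation and the threshold $(n-1)(2n-3)$, and so explains (\ref{intro}). The quadratic growth is exceptional. For any fixed $\alpha<1$ we have $r^*<(n-1)(1+\alpha)/(1-\alpha)$, whereas equal weights and $\alpha=(n-1)/(n-2)$ give $r^*=\infty$. With equal weights and $n=20$, for instance,
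\[
r^*=53.2\ \text{ for }\alpha=\tfrac12,\qquad r^*=703\ \text{ for }\alpha=1,\qquad r^*=\infty\ \text{ for }\alpha=\tfrac{19}{18}.
\]
As $\alpha$ varies, $r^*$ covers $(n-1,\infty]$. The general bound $r^*\ge n-1$, which follows from $\beta\le1$, is therefore sharp.

\subsection{Fixation with diploidy, epistasis and linkage}\label{sec:gen}

The successful mutant of Corollary \ref{cor:pd} adjusts her allocation. For small changes in smooth systems this is unnecessary. Call a biparental system satisfying (a)--(c) \emph{smooth} if $P$ is continuously differentiable near $(1,\dots,1)$, and suppose that it has an equilibrium concentrated at a point $s^*>0$. Since $s^*\le1/2$ is an interior maximum of $R$, we have $R(s^*)=\beta$ and $R'(s^*)=0$. For the game (\ref{pd}), Eq.~(\ref{id}) then gives
\begin{equation}\label{grad}
\frac{\partial w}{\partial z}\Big|_{z=0,\,s=s^*}=\frac{b\beta-1}{1+\beta}.
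\end{equation}

We now let individuals be haploid or diploid, with finitely many autosomal loci and alleles. Segregation is Mendelian, with an arbitrary fixed distribution of crossovers that is the same in eggs and sperm. There is no mutation and no parent-of-origin effect. The genotype determines $(x,s)$. An \emph{altruism locus} has two alleles, $+$ and $-$, such that replacing one copy of $-$ by $+$ always increases $x$ and leaves $s$ unchanged. The size of the increase may depend on the rest of the genotype in any way, and the other loci may affect both traits.

\begin{theorem}\label{th:gen}
Consider the game (\ref{pd}) in a smooth system with an equilibrium at $s^*>0$, and let $r\ne r^*$. There is $\delta>0$, depending only on $r$ and on the mating system, with the following property. Suppose that, for some $x_0\ge0$, all genotypes have $x\in[x_0,x_0+\delta]$ and $|s-s^*|\le\delta$, and that all are initially present, in any frequencies. Then at every altruism locus the frequency of $+$ converges geometrically to one if $r>r^*$, and to zero if $r<r^*$.
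\end{theorem}

\begin{proof}
Let $r>r^*$. The other case follows by exchanging $+$ and $-$. The expected number of offspring that members $1$ and $j$ have together is
\[
J_{1j}=(1-s_1)f_1P_{1j}+(1-s_j)f_jP_{j1}.
\]
With $z_i=(x_i-x_0)/f_0$ we have $f_i=f_0(1-z_i+b\sum_{j\ne i}z_j)$. By (b), $J_{1j}/f_0$ is a function of the $z_i$ and $s_i$ that does not involve $x_0$. We have $2W_1=\sum_{j\ne1}J_{1j}$. At the point where all $z_i=0$ and all $s_i=s^*$, the terms of this sum have equal values and equal derivatives in $z_1$. Hence $\partial\ln J_{12}/\partial z_1$ equals the positive number (\ref{grad}) at that point. By continuity there are $\delta,\gamma>0$ such that $\partial\ln J_{12}/\partial z_1\ge\gamma$ whenever all $|z_i|\le\delta$ and $|s_i-s^*|\le\delta$. Since $f_0\ge1$, every group in the population satisfies these bounds.

Write diploid genotypes as ordered pairs of haplotypes, in random order, and let $p_t(g)>0$ be the frequency of genotype $g$ in generation $t$. Let $K_t(g,g')$ be the mean of $J_{12}$ when members $1$ and $2$ have genotypes $g$ and $g'$ and the others are drawn from $p_t$. This function is symmetric. Fix an altruism locus, and let $g^+$ denote $g$ with one specified copy of $-$ at this locus replaced by $+$. If $d>0$ is the smallest increase in $x$ caused by such a replacement, then
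\begin{equation}\label{K}
K_t(g^+,g')\ge\lambda K_t(g,g'),\qquad \lambda=\exp(\gamma d/f_0)>1 .
\end{equation}

A segregation pattern $I$ specifies, for each gene position in the offspring, the parental position from which it is copied. Different positions are copied from different parental positions. If $I(g,g')$ is the resulting genotype, the exact recurrence is
\begin{equation}\label{rec}
p_{t+1}(h)=\frac1{Z_t}\sum_I\Pr(I)\sum_{I(g,g')=h}p_t(g)\,p_t(g')\,K_t(g,g'),
\end{equation}
where $Z_t$ is a normalization. Let $\kappa_t$ be the minimum of $p_t(g^+)/p_t(g)$ over all genotypes and all specified copies. Fix $h$, $h^+$ and $I$. In each pair with $I(g,g')=h$, change to $+$ the parental gene from which the specified copy descends. This maps these pairs injectively to pairs that produce $h^+$. By (\ref{K}) and the definition of $\kappa_t$, it multiplies each term of (\ref{rec}) by at least $\lambda\kappa_t$. Thus $\kappa_{t+1}\ge\lambda\kappa_t$. Summing over the backgrounds of a gene position, we see that the ratio of the frequencies of $+$ and $-$ is at least $\kappa_t\ge\lambda^t\kappa_0$.
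\end{proof}

The proof does not assume linkage equilibrium, which is a common device in global multilocus analyses (see, e.g., \cite{Novak_2017}). Since $\delta$ does not depend on $x_0$, for $r>r^*$ a population of defectors can reach any contribution $c<1$ by $\lceil c/\delta\rceil$ successive substitutions, each starting from an arbitrarily low frequency.

\subsection{Joint evolution far from the allocation equilibrium}\label{sec:joint}

For raffles with $\alpha\le1$, which include the system of \cite{Fontanari_2024}, the population need not start near $s^*$.

\begin{theorem}\label{th:joint}
Consider the game (\ref{pd}) and a raffle (\ref{raffle}) with $\alpha\le1$, and let $r\ne r^*$. Let haploid individuals have two loci with any recombination rate. One determines $s$ within a finite set $S\subset(0,1]$ containing $s^*$, and the other determines $x$ within a finite set $X\subset[0,c]$. Put $x^*=\max X$ if $r>r^*$ and $x^*=\min X$ if $r<r^*$. If $c$ is small enough, depending on $r$, $S$ and the raffle, the haplotype $(x^*,s^*)$ goes to fixation from every initial state in which it is present.
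\end{theorem}

\begin{proof}
Let $p$, $q$ and $h$ be the frequencies of $s^*$, $x^*$ and $(x^*,s^*)$, and let $\bar s$ be the current mean allocation. The $C_i$ below are positive constants that do not depend on the state of the population.

First suppose that all contributions are zero. Let $\hat\E$ denote the expectation over the weights and the rivals' allocations, with the distribution of the weights biased by the factor $k\xi_1$. Then $\bar W=1-\bar s$, and the mean fitness $W^*$ of the carriers of $s^*$ satisfies
\[
2W^*=1-s^*+(1-\bar s)\,\hat\E\,\frac{1}{\xi_1+\sum_{l\ne1}\xi_l(s_l/s^*)^\alpha}.
\]
By concavity the denominator is at most $1+T$, where $T=\alpha\sum_{l\ne1}\xi_l(s_l/s^*-1)$. Since $0<1+T\le1/s^*$,
\[
\frac1{1+T}=1-T+\frac{T^2}{1+T}\ge1-T+s^*T^2 .
\]
Put $\Delta=\bar s-s^*$. From $\hat\E\xi_1=\rho$ we get $\hat\E T=e\Delta/s^*=(1+e)\Delta$. Also $(1-\bar s)(1+e)=1-(1+e)\Delta$. It follows that
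\begin{equation}\label{sup}
2(W^*-\bar W)\ge(1+e)\Delta^2+(1-\bar s)s^*\,\hat\E T^2 .
\end{equation}
Conditioning on the weights and using $\rho<1$ gives $\hat\E T^2\ge C_1\mathrm{Var}(s)$. If $\bar s\le3/4$, the right side of (\ref{sup}) is therefore at least a constant times $\E(s-s^*)^2$. The same is true if $\bar s>3/4$, because then $\Delta>1/4$. As $S$ is finite, we conclude that $W^*-\bar W\ge C_2(1-p)$.

Now restore the contributions. This changes the expected fitness of each individual by at most $C_3c$. The difference $W^*-\bar W$ is $1-p$ times the difference between the mean fitnesses of carriers and noncarriers of $s^*$, so $W^*-\bar W\ge(C_2-2C_3c)(1-p)$. Recombination does not alter allele frequencies. Hence, for small $c$, we have $p_{t+1}\ge p_t+C_4p_t(1-p_t)$, and so $\sum_t(1-p_t)<\infty$.

By (\ref{grad}) and continuity, for small $c$ an individual in a group where all allocations are $s^*$ gains at a rate bounded away from zero by moving her contribution toward $x^*$. If all allocations in the population were reset to $s^*$, the relative fitness of $(x^*,s^*)$ would thus be at least $1+C_5(1-q)$. Undoing this reset changes it by at most a constant times $1-p$. So does discarding the offspring produced in groups that contain another allocation, and all the remaining offspring carry $s^*$. Since $1-q\ge(1-h)-(1-p)$, we obtain
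\[
h_{t+1}\ge h_t\big[1+C_5(1-h_t)-C_6(1-p_t)\big].
\]
The frequency $h_t$ stays positive, because groups made entirely of this haplotype reproduce it. As $h_t\le1$ and $\sum_t(1-p_t)<\infty$, the last inequality forces $\sum_t(1-h_t)<\infty$.
\end{proof}

\section{Finite number of groups}\label{sec:fin}

We next allow demographic noise and limited dispersal, which makes the members of a group related. There are $G\ge2$ groups and $N=Gn$ haploid individuals playing the game (\ref{pd}). Offspring are numerous. A fraction $M_{AB}$ of those born in group $B$ settles in group $A$, and the $n$ places in each group are filled by independent draws from the offspring that settle there. We assume that the matrix $M$ is doubly stochastic and that some power of it is strictly positive. Random groups correspond to $M_{AB}=1/G$.

Let the mating system be smooth, and suppose that all eggs are fertilized when efforts are nearly equal. As before, put $\phi(v)=\sum_{j\ne1}P_{j1}(v,1,\dots,1)$, so that $\phi(1)=1$, and assume that $e=\phi'(1)>0$. Let $\Pi(z,s)$ be the fixation probability of a single mutant allele with phenotype $(x_0+zf_0,s)$ among residents $(x_0,s_0)$, where $0<s_0<1$.

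\begin{theorem}\label{th:fin}
Under these assumptions, there is exactly one resident allocation $s_0$ at which $\partial\Pi/\partial s=0$, and it does not depend on $M$. At this allocation, with $\beta=1-2s_0$,
\begin{equation}\label{Pi}
\Pi(z,s_0)=\frac1N+\frac{b\,[(N-n)\beta-(n-2)]-(N-2)}{N(1+\beta)}\,z+o(z).
\end{equation}
\end{theorem}

The independence of dispersal is an instance of the cancellation between kin benefits and kin competition found by Taylor \cite{Taylor_1992} (see also \cite{Rousset_2000}). We include a short proof for our setting.

\begin{proof}
Let the mutant phenotype differ from the resident one by $\epsilon$ times a fixed vector, and let $y\in\{0,1\}^N$ mark the mutants, whose number is $|y|$. Relative to the resident value, the fitness of individual $j$ is $W_j=1+\epsilon(\Lambda y)_j+o(\epsilon)$. By (a), $\Lambda$ is block diagonal, with a common diagonal entry $\theta_1$, a common off-diagonal entry within groups, and row sums $\theta$. Put $D_{ij}=M_{AB}/n$ for $i\in A$ and $j\in B$. Then $D$ is doubly stochastic and $D\Lambda=\Lambda D=\theta D$.

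In the next generation, the variables $y_i'$ are independent with means $\sum_jD_{ij}W_jy_j/\sum_jD_{ij}W_j$. Expanding and summing over $i$ gives
\begin{equation}\label{drift}
\E|y'|-|y|=\epsilon\,[\Phi(y)-\Phi(Dy)]+o(\epsilon),\qquad \Phi(y)=y^{\mathsf T}\Lambda y .
\end{equation}
For $\epsilon=0$ we have $\E\Phi(y')=\Phi(Dy)+\theta_1\Sigma$ and $\E|y'|^2=|y|^2+\Sigma$, where $\Sigma=\sum_i\mathrm{Var}(y_i')$. The function $H(y)=\Phi(y)-\theta_1|y|^2$ therefore has the expected increment $\Phi(Dy)-\Phi(y)$. Together with (\ref{drift}), this shows that $|y|+\epsilon H(y)$ has an expected increment $o(\epsilon)$, uniformly over the finitely many states.

Since a power of $M$ is positive, the mean absorption time is bounded for small $\epsilon$. We have $H=0$ initially and at loss, and $H=N\theta-N^2\theta_1$ at fixation. Optional stopping gives $\Pi\,[N+\epsilon(N\theta-N^2\theta_1)]=1+o(\epsilon)$, that is,
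\begin{equation}
\Pi=\frac1N+\epsilon\Big(\theta_1-\frac{\theta}{N}\Big)+o(\epsilon).
\end{equation}
Here $\theta_1$ and $\theta$ are the derivatives with respect to $\epsilon$ of the fitness of a lone mutant and of the total fitness of her group. These two quantities are
\[
\frac{(1-z)(1-s)}{2(1-s_0)}+\frac{1+bz}{2}\,\phi\Big(\frac{(1-z)s}{(1+bz)s_0}\Big)
\quad\text{and}\quad
\frac{(1-z)(1-s)}{1-s_0}+(n-1)(1+bz).
\]
Hence, at $z=0$ and $s=s_0$,
\begin{equation}\label{derivs}
\frac{\partial\Pi}{\partial s}=\frac{e}{2s_0}-\frac{N-2}{2N(1-s_0)},\qquad
\frac{\partial\Pi}{\partial z}=\frac{b-1-e(1+b)}{2}-\frac{(n-1)b-1}{N}.
\end{equation}
The first derivative vanishes only at $s_0=eN/(eN+N-2)$, which is equivalent to $e=(N-2)(1-\beta)/[N(1+\beta)]$. Substituting this into the second derivative yields (\ref{Pi}).
\end{proof}

The condition for a slightly more altruistic mutant to be favored over a neutral one, to first order, is therefore
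\begin{equation}\label{finrule}
b\;\frac{(N-n)\beta-(n-2)}{N-2}>1 .
\end{equation}
Again the mating system enters only through the allocation it selects for, and the condition tends to $b\beta>1$ as $G\to\infty$. For the system (\ref{fair}), Eq.~(\ref{derivs}) shows that it can be met only if $N>2(n-1)^2$.

\section{Discussion}\label{sec:disc}

The reason behind the rule is visible in Eq.~(\ref{id}). An individual who enriches her companions gives them more eggs for her to fertilize, but she also strengthens her rivals. If she keeps pace with them, both her paternity and its cost grow in proportion to their payoffs. What she gains is thus proportional to the net return on male effort. That return can be found without knowing how mating works, because each outcrossed offspring has one father and one mother. Outcrossers that spend $\bar s$ on male function receive through it, on average, as much as they receive from the $1-\bar s$ spent on eggs. The mean net return is $1-2\bar s$, and at an allocation equilibrium the mean return is also the best one available.

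The altruism studied here is strong in the sense of \cite{Fontanari_2024}: the actor receives no part of her contribution in the game. She is repaid later, as a father. In this respect $\beta$ is a stake in the success of others, as in Roberts's theory of interdependence \cite{Roberts_2005}, and our results do not conflict with inclusive fitness theory. They show that, among hermaphrodites, this stake is fixed by sex allocation.

The effect discovered in \cite{Fontanari_2024} is therefore much more general than its original setting, although its magnitude is very sensitive to the mating rule. Studies of hermaphroditic animals give qualitative support for a female-biased allocation when mates are few \cite{Scharer_2009}. If our assumptions apply to an outcrossing species with $\bar s=1/4$, then an act is favored when it gives each companion more than twice what it costs the actor, with no need to know how the sperm compete. Measuring the two sex functions in a common currency is difficult \cite{Scharer_2009}, but the prediction has no free parameter.

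The limits of the result should be kept in view. The group that shares the public goods is also the mating group, egg production is linear in resources, and fertilization depends only on relative efforts. Each genotype allocates a fixed fraction of its budget, so we do not cover plastic responses to the payoffs of others. Section \ref{sec:self} and \ref{app:A} show that altruists can invade at $\beta=0$ when selfing depends on effort or when allocation cannot evolve. Finally, the invasion criterion is exact for any strength of selection, whereas our fixation theorems require small differences in contribution. The global dynamics of general mating systems with several alleles of large effect remain open.

\appendix

\section{}\label{app:A}

The simulations in \cite{Fontanari_2024} indicate that separate sexes promote cooperation. This may seem to contradict our rule, since an even sex ratio gives $\beta=0$. The explanation is that dioecy in small random groups is not an allocation equilibrium. We show this in our version of the model, where the output of a group is set by the payoffs of its females, rather than of all its members as in \cite{Fontanari_2024}.

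Let each individual have $s=0$ or $s=1$ with equal probability, independently of her genotype. Consider any biparental system satisfying (a)--(c) in which a sole sperm producer fertilizes all the eggs of her companions. With probability $2^{1-n}$ all the companions are female, so $\Gamma(u)\ge(n-1)2^{1-n}$ for every $u>0$. Since $2V\le1$,
\begin{equation}
R(u)\ge(n-1)2^{1-n}-u .
\end{equation}
This exceeds $\beta=0$ for small $u>0$. A hermaphrodite with a small male effort would invade if it could arise.

If it cannot, altruists profit from the same opportunity. By (\ref{id}), a female cooperator among defectors has $w\ge1-c$, and a male cooperator has $w\ge2^{1-n}(n-1+rc)$. A rare allele for cooperation is multiplied by the average of the two fitnesses, so it invades whenever
\begin{equation}
n-1+rc>2^{n-1}(1+c).
\end{equation}
Thus, in every such dioecious system, cooperators of any cost $0<c<1$ invade if $r$ is large enough. This contrasts with the monoecious model of \cite{Fontanari_2024}, in which no value of $r$ suffices when $c>1/(2n-3)$.

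\end{document}
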